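# Sharp evaluation complexity of Augmented Lagrangian methods without slack variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin and Martínez bounded the cost of the Augmented Lagrangian method Algencan in terms of an assumed cost of its subproblem solver. We determine the best bound that any such solver can deliver when inequality constraints are present. Up to logarithms, and with constants independent of the dimensions, an $\varepsilon$-KKT point costs $\varepsilon^{-5/2}$ evaluations, and derivatives of order two or higher do not lower the exponent. The lower bound covers every deterministic method that differentiates an inequality constraint only after finding it active or violated. It holds for linear constraints that satisfy a uniform Mangasarian–Fromovitz condition and for objective functions with bounded derivatives of all orders. On the same problems, a second-order method with slack variables needs $O(\varepsilon^{-3/2})$ evaluations. A version for randomized methods is also proved. The matching upper bound holds for nonconvex constraints and uses only values and gradients of the Augmented Lagrangian.

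## 1 Introduction

Augmented Lagrangian methods treat an inequality constraint in one of two ways. Lancelot [7] turns it into an equality by adding a slack variable. Algencan [1] penalizes the positive part of the shifted constraint, so a constraint that has never been violated plays no role in the subproblems. In both cases the subproblems go to a general-purpose solver, and one hopes that a better solver yields a better method for constrained problems.

Birgin and Martínez [4] made this modularity quantitative. If a subproblem with penalty parameter $\rho$ is solved to precision $\varepsilon$ with $O(\rho^v\varepsilon^{-q})$ evaluations, they obtain a corresponding bound for Algencan. Their implementation uses no slack variables and solves the subproblems with a Newton-type method. Their analysis leaves open which exponents are attainable, and whether second derivatives improve them.

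Several upper bounds are known; we quote them without logarithmic factors. Under regularity conditions, the first-order methods in [12, 13] need $\varepsilon^{-5/2}$ evaluations for affine or convex constraints and $\varepsilon^{-3}$ for nonconvex ones. Variants of Algencan are analyzed in [2, 14]. For equality constraints, second-order solvers give better bounds: $\varepsilon^{-3/2}$ in the linear case [9] and $\varepsilon^{-2}$ under a Polyak–Łojasiewicz condition [8].

The closest lower bounds have exponent two. Liu, Lin, and Xu [15] proved a first-order bound of $\varepsilon^{-2}$ times a condition number for affinely constrained composite problems. Hamaguchi, Marumo, and Takeda [10] showed that deterministic methods need $\varepsilon^{-2}$ projections onto a convex set, even when the objective function is a known quadratic.

This work shows that the exponent for Algencan is $5/2$.

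- No deterministic subproblem solver, of any order, and no rule for the penalty parameters gives a smaller exponent. This holds for infinitely smooth problems with uniformly regular linear constraints (Theorem 3.1).
- Randomized methods with bounded iterates obey the same bound on problems with Lipschitz gradients (Theorem 3.2).
- The bound persists with the sup-norm feasibility test of [4] (Theorem 3.3).
- The outer iteration of Algencan attains the exponent with a first-order solver, also for nonconvex constraints (Theorem 4.1).

We borrow the resisting oracle from [16]. Nonconvex chains, and the insertion of long convex chains between their links, come from [6]; see [15, 17] for chains of linear constraints. Hiding the difficulty in the feasible set behind a rotation-invariant quadratic appears in [10]. Two further devices produce the exponent $5/2$. First, our chains transmit multipliers rather than positions, so they cannot be broken by exploiting the feasibility tolerance. Second, a polyhedral approximation of an exact Euclidean penalty makes the constraints uniformly regular without revealing them.

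Section 2 defines the algorithm and the class of methods. Section 3 contains the lower bounds and Section 4 the upper bound. Section 5 presents conclusions.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. Positive parts, minima, and inequalities between vectors are taken componentwise. In Section 3, $C$ denotes absolute constants and $C_r$ denotes constants that depend only on $r$, unless stated otherwise.

## 2 Augmented Lagrangian

Consider the problem
$$
\text{Minimize } f(x) \text{ subject to } h(x)=0,\ g(x)\le 0, \tag{1}
$$
with $h:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$, and initial point $x^0$. Let $J(x)$ be the Jacobian of $(h,g)$ and let $c(x)=(h(x),g(x)_+)$. We use no lower-level box. Its compactness is replaced by the following assumption, where $L\ge1$.

**Assumption A.** The maps $\nabla f$ and $J$ are $L$-Lipschitz and bounded in norm by $L$. Moreover, $f(x^0)-\inf f\le L$ and $\|c(x^0)\|\le L$.

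We call $x$ an *$\varepsilon$-KKT point* if there are $\lambda$ and $\mu\ge0$ such that
$$
\|\nabla f(x)+\nabla h(x)\lambda+\nabla g(x)\mu\|\le\varepsilon,\qquad \|h(x)\|\le\varepsilon,\qquad \|\min\{-g(x),\mu\}\|\le\varepsilon. \tag{2}
$$
The method of [1, 4] is based on
$$
L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\left[\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\right].
$$

**Algorithm 2.1.** Let $\rho_1\ge1$, $\gamma>1$, $\tau\in(0,1)$, and tolerances $\varepsilon_k\in(0,1]$ be given. Set $\bar\lambda^1=0$, $\bar\mu^1=0$, and $k=1$.

**Step 1.** Compute $x^k$ with $\|\nabla L_{\rho_k}(x^k,\bar\lambda^k,\bar\mu^k)\|\le\varepsilon_k$.

**Step 2.** Let $V^k=\min\{-g(x^k),\bar\mu^k/\rho_k\}$ and $R_k=\max\{\|h(x^k)\|,\|V^k\|\}$. Set $\rho_{k+1}=\rho_k$ if $k=1$ or $R_k\le\tau R_{k-1}$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

**Step 3.** Let $\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k)$ and $\mu^{k+1}=(\bar\mu^k+\rho_kg(x^k))_+$. Obtain $(\bar\lambda^{k+1},\bar\mu^{k+1})$ by projecting this pair onto a safeguarding set, or by resetting it to zero. The set is a box $[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$ or a ball centered at the origin. Increase $k$ and return to Step 1.

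Distinguishing the two cases in the definition of $V^k_j$ gives
$$
V^k=(\bar\mu^k-\mu^{k+1})/\rho_k,\qquad |\min\{-g_j(x^k),\mu_j^{k+1}\}|\le|V_j^k|. \tag{3}
$$
Hence $x^k$ is a $\max\{\varepsilon_k,R_k\}$-KKT point.

**Definition.** An *exterior method* accesses problem (1) only through evaluations of the following kind. An evaluation at $x$ returns the values and all existing derivatives at $x$ of $f$, of $h$, and of every $g_j$ that is nonnegative at $x$ or at an earlier evaluation point. Computation between evaluations is free, and the evaluation points are arbitrary.

In Algorithm 2.1, $\bar\mu^k_j>0$ is possible only if $g_j$ was positive at an earlier iterate. Therefore the algorithm is an exterior method whenever Step 1 uses only values and derivatives, of any order, of the Augmented Lagrangian. This includes the Newton solver of [4], with the optional scaling switched off. The class also contains external penalty methods, constraint generation, and the proximal and linearized variants of Algorithm 2.1.

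## 3 Complexity

Let $N$ be a sufficiently large integer, and set
$$K=N^2,\qquad \kappa=N^{-2}.$$
The hard problem has $K$ stages. Each stage has $K$ relays, and consecutive relays are joined by a chain of $N$ constraints. An exterior method must discover these roughly $N^5=\kappa^{-5/2}$ constraints one at a time.

Transmitting a force $\kappa$ along one chain takes multipliers of norm about $\kappa N$. A whole stage therefore takes multipliers of norm about one. We keep the multipliers bounded by switching on one stage at a time.

### 3.1 A problem with long chains of constraints

Fix $d\ge K$. The variables of a stage are $a,b\in\mathbb R^d$ and $y_{i,j}$, for $1\le i<K$ and $1\le j<N$. Write $y_{i,0}=a_i/\sqrt N$ and $y_{i,N}=b_{i+1}/\sqrt N$. The constraints of the stage are
$$
-\kappa\le b_i\le\kappa,\qquad a_i\ge-\kappa/10\qquad(1\le i\le K), \tag{4}
$$
$$
y_{i,j-1}-y_{i,j}\le\kappa N^{-3/2}\qquad(1\le i<K,\ 1\le j\le N), \tag{5}
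$$
$$
-\kappa/\sqrt d\le a_i,\,b_i\le\kappa/\sqrt d\qquad(K<i\le d). \tag{6}
$$
The variable $t=a_K$ is the *switch* of the stage. No constraint bounds it from above. Let $a^\circ$ be $a$ with $t$ replaced by $\min\{t,0\}$. Let $\pi$ be the Euclidean norm of the violations of (4)–(6).

**Lemma 3.1.** *We have $|b_K|\le\kappa+\pi$, $\|b\|\le2/N+\pi$, and $\|a^\circ\|+\|y\|\le C(1/N+N\pi)$.*

*Proof.* The bounds on $b$ follow from (4) and (6). Let $s_i$ be $\sqrt N$ times the sum of the violations in the $i$th chain (5). By Cauchy–Schwarz, $\|s\|\le N\pi$. Adding consecutive inequalities of the chain gives
$$
a_i-\kappa-s_i\le\sqrt N\,y_{i,j}\le b_{i+1}+\kappa+s_i\qquad(0\le j\le N).
$$
The case $j=0$, together with (4) and (6), bounds $a^\circ$. The other cases give $\|y_{i,\cdot}\|\le|a_i|+|b_{i+1}|+\kappa+s_i$, which bounds $y$. ∎

Fix $C^\infty$ functions of one variable with these properties:

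- $\omega=1$ on $(-\infty,9]$ and $\omega=0$ on $[16,\infty)$;
- $\phi=0$ on $(-\infty,1/2]$, $0\le\phi'\le1$, and $\phi'=1$ on $[1,\infty)$;
- $\vartheta$ is the identity on $[-1,1]$ and $\vartheta'=0$ outside $[-2,2]$.

The objective $E$ of a stage is one of
$$
E^{\rm I}(a,b)=-\omega(\|a\|^2+\|b\|^2)\,(\kappa b_1+a^Tb),
$$
$$
E^{\rm II}(a,b)=\vartheta\Big(-\kappa b_1-\kappa^2\sum_{i=1}^K\phi\big((a_i+2b_i)/\kappa\big)\Big).
$$
The first is used against deterministic methods. The second, with $d=K$, is used against randomized ones.

**Lemma 3.2.** *Both choices of $E$ have the following properties.*

*(a) $\|\nabla^rE\|\le C_r$ for $r=0,1,2$. For $E^{\rm I}$ this holds for every $r$.*

*(b) If $t\le3$, then $|E|+|\partial E/\partial t|+|\nabla E^T(a^\circ,b)|\le C(\kappa+\pi)$.*

*(c) If $t<2$ and $\pi\le\kappa/10$, then $\partial E/\partial b_1\le-0.8\kappa$, and for all $i\le K$,*
$$
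\partial E/\partial b_i\le0.2\kappa,\qquad b_i\ge0.9\kappa\ \Rightarrow\ \partial E/\partial a_i\le-0.9\kappa .
$$

*Proof.* Consider $E^{\rm I}$. On its support, $\|a\|,\|b\|\le4$, and the chain rule gives (a). On the same set, Lemma 3.1 gives
$$
|b^Ta^\circ|\le(2/N)\|a^\circ\|+4\pi\le C(\kappa+\pi).
$$
Hence $B=\kappa b_1+a^Tb=\kappa b_1+b^Ta^\circ+t_+b_K$ satisfies $|B|\le C(\kappa+\pi)$. Property (b) follows from
$$
\frac{\partial E}{\partial t}=-\omega b_K-2t\omega'B,\qquad
\nabla E^T(a^\circ,b)=-\omega\,(B+b^Ta^\circ)-2\omega'B\,(\|a^\circ\|^2+\|b\|^2).
$$
Under the hypotheses of (c), $\|a^\circ\|+\|b\|\le C/N$, so $E=-B$ near $(a,b)$. Since $a_i\ge-0.2\kappa$ for $i\le K$, (c) follows.

Consider $E^{\rm II}$. The argument of $\vartheta$ vanishes at the origin. Its $2K$ partial derivatives are at most $3\kappa$ in absolute value, and its Hessian is block diagonal with bounded blocks. This gives (a). It also gives (b), because
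$$\kappa(\|a^\circ\|_1+\|b\|_1)\le\kappa N(\|a^\circ\|+\|b\|)\le C(\kappa+\pi).$$
Under the hypotheses of (c), the argument of $\vartheta$ is $O(\kappa)$, so $\vartheta'=1$ there. Moreover, $b_i\ge0.9\kappa$ implies $a_i+2b_i\ge\kappa$. Differentiation gives (c). ∎

Let $z$ collect the variables of $K$ copies of the stage, and let $t_l$ and $E_l$ refer to the $l$th copy. Write all their constraints as $\bar g(z)\le0$, with Jacobian $\bar A$ and $\bar p$ rows. Then $\bar g(0)<0$. The absolute row sums of $\bar A$ are at most 2 and its absolute column sums are at most 3, so $\|\bar A\|\le3$.

From now on, $\pi=\|\bar g(z)_+\|$, and $z^\circ$ is $z$ with every $t_l$ replaced by $\min\{t_l,0\}$. Note that $\bar Az^\circ\ge\bar Az$.

Fix three more $C^\infty$ functions:

- $\zeta$ takes values in $[0,1]$, equals 1 on $(-\infty,2]$, and vanishes on $[3,\infty)$;
- $\beta$ is nonincreasing, $\beta(0)=1$, and $\beta=0$ on $[1,\infty)$;
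- $\psi$ is nondecreasing, vanishes on $(-\infty,1]$, is constant on $[4,\infty)$, and has $\psi'\ge1$ on $[2,3]$.

With an absolute constant $c_\psi$ chosen in Lemma 3.4, define
$$
Z_l=\sum_{j\le l}\zeta(t_j)^2,\qquad G_l=\beta(Z_{l-1})-\beta(Z_l),\qquad
\bar f(z)=\sum_{l=1}^KG_lE_l-c_\psi\kappa\sum_{l=1}^K\psi(t_l).
$$
The weights $G_l$ are nonnegative and add up to at most one. The weight $G_l$ vanishes with all its derivatives when $t_l\ge3$.

**Lemma 3.3.** *Along any line parametrized with unit speed, $\sum_l|G_l^{(r)}|\le C_r$ for every $r\ge0$. Moreover, $\|\nabla^r\bar f\|\le C_r$ for the orders $r$ in Lemma 3.2(a), and*
$$
\|z^\circ\|\le C(1+N\pi),\qquad|\nabla\bar f(z)^Tz^\circ|\le C(\kappa+\pi). \tag{7}
$$

*Proof.* Write $G_l=\zeta(t_l)^2H_l$, where
$$H_l=-\int_0^1\beta'\big(Z_{l-1}+u\,\zeta(t_l)^2\big)\,du .$$
Let $s_l$ be the speed of $t_l$, so that $\sum_l s_l^2\le1$. Where $Z_{l-1}\ge1$, $H_l$ vanishes with all its derivatives.

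Where $Z_{l-1}<1$, all derivatives of $Z_{l-1}$ are bounded: the first by Cauchy–Schwarz, and the others by $\sum_j|s_j|^r\le1$. So the derivatives of $H_l$ are bounded, and $|G_l^{(r)}|\le C_r(\zeta(t_l)^2+s_l^2)$. The sum of $\zeta(t_l)^2$ over these indices $l$ is at most 2. This proves the first claim.

Leibniz's rule and $\kappa K=1$ now bound the derivatives of $\bar f$ along lines. Polarization bounds their norms.

The first estimate in (7) follows by adding the squares of the bounds in Lemma 3.1 over the $N^2$ stages. The direction $z^\circ$ moves $t_l$ only if $t_l<0$, where $\zeta$ and $\psi$ are constant. The second estimate therefore follows from Lemma 3.2(b). ∎

The next lemma shows that approximate stationarity forces the completion of every stage.

**Lemma 3.4.** *If $c_\psi$ is large enough, every $(\kappa/10)$-KKT point of minimizing $\bar f$ subject to $\bar g\le0$ satisfies $t_l>3$ for all $l$.*

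*Proof.* At such a point, $\pi\le\kappa/10$. The only constraint that involves $t_l$ is a lower bound, so
$$
\partial\bar f/\partial t_l\ge-\kappa/10. \tag{8}
$$
If $t_l\in[2,3]$, Lemmas 3.2(b) and 3.3 give $\partial\bar f/\partial t_l\le(C-c_\psi)\kappa$, with $C$ independent of $c_\psi$. We take $c_\psi=C+1$. Then no switch lies in $[2,3]$.

Suppose that $l$ is the first index with $t_l<2$. Near $z$, we have $G_l=1$ and all other weights vanish. We work in stage $l$, where Lemma 3.2(c) applies. Let $\mu_i^+$ be the multiplier of $b_i\le\kappa$ and let $\mu_{i,j}$ be the multipliers of (5). We prove by induction that $\mu_i^+\ge0.4\kappa$ for all $i\le K$.

For $i=1$, this follows from stationarity in $b_1$. Assume it for some $i<K$. Complementarity in (2) gives $b_i\ge0.9\kappa$. Stationarity in $a_i$ then gives
$$\mu_{i,1}/\sqrt N\ge0.9\kappa-0.1\kappa=0.8\kappa .$$
The derivative of the Lagrangian with respect to $y_{i,j}$ is $\mu_{i,j+1}-\mu_{i,j}$. By Cauchy–Schwarz, $|\mu_{i,N}-\mu_{i,1}|\le0.1\kappa\sqrt N$, so $\mu_{i,N}/\sqrt N\ge0.7\kappa$. Stationarity in $b_{i+1}$ gives
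$$\mu_{i+1}^+\ge0.7\kappa-0.2\kappa-0.1\kappa=0.4\kappa .$$
In each step, the multipliers of the lower bounds in (4) have the favorable sign. The induction is complete.

Consequently $b_K\ge0.9\kappa$, and $\partial\bar f/\partial t_l\le-0.9\kappa$. This contradicts (8). ∎

### 3.2 Making the constraints uniformly regular

The chains (5) are ill-conditioned. We now remove this defect.

Let $q$ be the smallest even integer with $2^q\ge N^4$. For $X\in\mathbb R^{n_w}$, let $\mathbb EX$ be the mean of its entries and let $|X|_r=(\mathbb E|X|^r)^{1/r}$. Call a matrix $\Xi\in\mathbb R^{n_w\times\bar p}$ *flat* if, for every unit vector $v$, the vector $X=\sqrt{n_w}\,\Xi v$ satisfies the Khintchine-type inequalities
$$
|X|_2\le2,\qquad|X|_q\le\sqrt q,\qquad\mathbb EX_+\ge1/20. \tag{9}
$$

Put $e=(1,\dots,1)^T/\sqrt{n_w}$, $\theta=4\sqrt q$, and $\Lambda=c_\Lambda\theta$, where $c_\Lambda\ge1$ is an absolute constant chosen below. For a flat $\Xi$, consider the problem in $x=(z,w)$ with
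$$
f(x)=\frac{\bar f(z)}\Lambda+e^Tw+\sqrt{1+\|w\|^2},\qquad
g(x)=\big(\bar g(z)-\Xi^Tw,\ -w\big). \tag{10}
$$
Let $A$ be the Jacobian of $g$.

**Lemma 3.5.** *The origin is feasible for (10), $f(0)-\inf f\le C$, and $\|\nabla^rf\|\le C_r$ for the orders $r\ge1$ in Lemma 3.2(a). Moreover,*
$$
\|A\|\le6,\qquad\|A^T\mu\|\ge\|\mu\|/50\quad\text{for all }\mu\ge0. \tag{11}
$$

*Proof.* The claims about $f$ follow from Lemma 3.3 and $e^Tw+\sqrt{1+\|w\|^2}\ge0$. By (9), $\|\Xi\|\le2$, so $\|A\|\le6$.

Split $\mu=(\mu',\mu'')\ge0$ as in (10). The $w$-component of $A^T\mu$ has norm
$$S=\|\Xi\mu'+\mu''\|\ge\|(\Xi\mu')_+\|\ge\|\mu'\|/20 .$$
Thus $\|\mu'\|\le20S$ and $\|\mu''\|\le S+2\|\mu'\|\le41S$. ∎

Condition (11) is the Mangasarian–Fromovitz condition with an absolute constant, valid at every point and for all constraints at once. Although $w$ can relax any constraint, it remains too expensive to use.

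**Lemma 3.6.** *If $c_\Lambda$ and then $N$ are large enough, every $(\kappa/\Lambda^2)$-KKT point of (10) satisfies $t_l>3$ for all $l$.*

*Proof.* Multiply $f$ and the multipliers by $\Lambda$. We obtain a pair $(x,\mu)$ that satisfies (2) for $F=\Lambda f$ with tolerance $\eta=\kappa/\Lambda$. Define
$$\bar\pi=\eta+\|\Xi^Tw\| .$$
Then $z$ is a $\bar\pi$-KKT point of the problem in Lemma 3.4, and $\pi\le\bar\pi$. It suffices to show that $\bar\pi\le\kappa/10$.

Obtain $\hat\mu$ from $\mu$ by setting to zero the components with $\mu_j<-g_j(x)$. Then
$$
\|\hat\mu-\mu\|\le\eta,\qquad\|\nabla F+A^T\hat\mu\|\le7\eta,\qquad|\hat\mu^Tg(x)|\le\eta\|\hat\mu\|.
$$
By (11), $\|\hat\mu\|\le C\Lambda$. The vector $x^\circ=(z^\circ,w)$ satisfies $Ax^\circ\ge Ax\ge g(x)$. Therefore
$$\nabla F^Tx^\circ\le7\eta\|x^\circ\|+C\kappa .$$
Using (7) and $\eta N\le1$, we obtain
$$
\Lambda e^Tw+\frac{\Lambda\|w\|^2}{\sqrt{1+\|w\|^2}}\le\hat C(\kappa+\bar\pi)+7\kappa\|w\|, \tag{12}
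$$
where the absolute constant $\hat C$ does not depend on $c_\Lambda$.

On the other hand, for every unit vector $v$, (9) gives
$$
\|(\Xi v-\theta e)_+\|^2=\mathbb E(X-\theta)_+^2\le\theta^{2-q}\,\mathbb E|X|^q\le16q\,4^{-q}\le2^{-q}\le\kappa^2 .
$$
Hence $(\Xi v)^Tw_+\le\theta e^Tw_++\kappa\|w\|$. Since $\|w-w_+\|\le\eta$ and $\theta\ge3$, it follows that
$$
\bar\pi\le\theta e^Tw+\kappa\|w\|+2\theta\eta .
$$
Multiplying by $c_\Lambda$ and using (12), we get
$$
(c_\Lambda-\hat C)\,\bar\pi\le(\hat C+2)\kappa+\Big[(c_\Lambda+7)\kappa\|w\|-\tfrac12\min\{\|w\|,\|w\|^2\}\Big].
$$
For large $N$, the bracket is at most $(c_\Lambda+7)^2\kappa^2/2\le\kappa$. The choice $c_\Lambda=11\hat C+30$ gives $\bar\pi\le\kappa/10$. ∎

### 3.3 Lower bounds

Within each stage, arrange the coordinates into *groups* in the order
$$
\{a_1,b_1\},\ \{y_{1,1}\},\dots,\{y_{1,N-1}\},\ \{a_2,b_2\},\ \dots,\ \{a_K,b_K\}.
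$$
List the stages consecutively. There are $T=K((K-1)N+1)\ge N^5/2$ groups, and the last one contains $t_K$. Each constraint in (4) or (5) involves one group or two consecutive groups. Its *rank* is the largest index of these groups.

Given $\varepsilon$, take the largest $N$ with $\kappa/\Lambda^2\ge\varepsilon$. Since $\Lambda^2\le C\log N$, there is an absolute constant $c_0>0$ such that
$$
T\ge T_\varepsilon:=c_0\big(\varepsilon\log(1/\varepsilon)\big)^{-5/2}.
$$
We hide the coordinates by substituting $z=U^T\hat z$, where $U$ has orthonormal columns. This preserves Lemmas 3.5 and 3.6.

**Theorem 3.1.** *There are absolute constants $L_0,L_1,L_2,\dots$ with the following property. For every sufficiently small $\varepsilon$ and every deterministic exterior method, there is a problem (1) such that:*

1. *the constraints are linear inequalities that satisfy (11), and $x^0=0$ is feasible;*
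2. *$f\in C^\infty(\mathbb R^n)$, $f(0)-\inf f\le L_0$, and $\|\nabla^rf\|\le L_r$ on $\mathbb R^n$ for every $r\ge1$;*
3. *the method does not return an $\varepsilon$-KKT point with fewer than $T_\varepsilon$ evaluations.*

*Proof.* Use (10) with $E^{\rm I}$, $d=K+2T$, and $n_w=2(T+(\bar p+1)^{q-1})$.

*The hidden data.* In stage $l$, substitute $a_i=u_{l,i}^T\hat a_l$ and $b_i=u_{l,i}^T\hat b_l$, where $u_{l,1},\dots,u_{l,d}$ is an orthonormal basis of $\mathbb R^d$. Read all the $y$-coordinates from one vector $\hat y\in\mathbb R^{2T}$ by means of orthonormal vectors. Thus group $r$ is read by a single unit vector $v_r$. We call the vectors $u_{l,i}$ with $i>K$ *auxiliary*. Since
$$
E_l=-\omega(\|\hat a_l\|^2+\|\hat b_l\|^2)\,(\kappa u_{l,1}^T\hat b_l+\hat a_l^T\hat b_l), \tag{13}
$$
the objective depends on the hidden vectors only through the $u_{l,1}$ in (13) and through $\zeta(t_l)$ and $\psi(t_l)$.

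*The adversary.* Suppose that the method makes fewer than $T$ evaluations. Repeating its output if necessary, we may regard the output as the $T$th evaluation point. When the $r$th point $x^r$ is submitted, we do the following.

1. In every stage, fix at most two auxiliary vectors so that $\hat a_l^r$ and $\hat b_l^r$ lie in the span of the basis vectors fixed so far.
2. Fix $v_r$ orthogonal to all vectors already fixed in its space, and to the components of $x^1,\dots,x^r$ in that space.
3. Fix, one after another, the columns of $\Xi$ for the constraints of rank $r$ and for the constraints (6) of the new auxiliary vectors.

Each column is $\xi/\sqrt{n_w}$, where $\xi$ is a vertex of the following polytope. It consists of the points of $[-1,1]^{n_w}$ that are orthogonal to $w^1,\dots,w^r$ and to all componentwise monomials of degree at most $q-1$ in the earlier columns, including the constant monomial. There are at most $n_w/2$ equations, so at least half the entries of $\xi$ are $\pm1$.

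After step $T$, complete the bases and choose the remaining columns in the same way.

*Consistency.* Consider a constraint that is not yet fixed after step $r$. It involves only vectors $v_j$ with $j\ge r$, or an auxiliary vector chosen later. These vectors and its column of $\Xi$ are orthogonal to the corresponding components of $x^r$. Its value at $x^r$ therefore equals its value at the origin, which is negative. The same holds at all earlier points, so the constraint is not reported.

Near $x^r$, the objective does not depend on any $v_j$ with $j>r$. If $v_j=u_{l,K}$, then $t_l=0$ at $x^r$, and $\zeta$ and $\psi$ are locally constant. If $v_j=u_{l,1}$, then $v_{j-1}=u_{l-1,K}$ and $t_{l-1}=0$, so $G_l$ vanishes near $x^r$. Hence the $r$th answer is determined by the data fixed after step $r$.

*Flatness.* Let $s\in\{4,q\}$. By Hölder's inequality, the second derivative of $\alpha\mapsto|X+\alpha Y|_s^2$ is at most $2(s-1)|Y|_s^2$. Consequently,
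$$
\mathbb E[X^{s-1}Y]=0\quad\Longrightarrow\quad|X+Y|_s^2\le|X|_s^2+(s-1)|Y|_s^2 .
$$
Let $X=\sqrt{n_w}\,\Xi v$ with $\|v\|=1$. Applying this inequality to the columns in their order of construction gives $|X|_s^2\le s-1$. The columns are orthogonal and have mean zero, so $1/2\le|X|_2^2\le1$ and $\mathbb EX=0$. By Hölder's inequality again,
$$
\mathbb EX_+=\tfrac12|X|_1\ge\frac{|X|_2^3}{2|X|_4^2}\ge\frac{2^{-3/2}}6>\frac1{20}.
$$
Thus $\Xi$ is flat, and Lemma 3.5 gives claims 1 and 2.

Finally, $t_K=0$ at $x^T$. By Lemma 3.6, the output is not an $\varepsilon$-KKT point. ∎

In the class with Lipschitz gradients, the exponent does not depend on determinism.

**Theorem 3.2.** *Let $\varepsilon$ be sufficiently small. Consider a randomized exterior method whose evaluation points and output lie in a ball $\|x\|\le R$, where $R$ may depend on $\varepsilon$ but not on the dimensions. There is a problem that satisfies claims 1 and 2 of Theorem 3.1, with derivative bounds only for $r=1,2$, on which the method returns an $\varepsilon$-KKT point with fewer than $T_\varepsilon$ evaluations with probability at most $1/2$.*

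*Proof.* Use (10) with $E^{\rm II}$ and $d=K$. Give each coordinate of $z$ its own block $\mathbb R^{n_w}$ of variables. Read the coordinates of group $r$ from their blocks with a unit vector $v_r$. Let all entries of $v_1,\dots,v_T$ and $\Xi$ be independent and uniform on $\{\pm1/\sqrt{n_w}\}$.

As $n_w\to\infty$, the empirical distribution of the rows of $\sqrt{n_w}\,\Xi$ tends to the uniform distribution on $\{\pm1\}^{\bar p}$. For that distribution, the preceding flatness computation gives (9) with strict inequalities, uniformly in $v$. Hence $\Xi$ is flat with probability tending to one.

Fix the random choices of the method. Define a surrogate run in which the $r$th evaluation is answered after deleting the constraints of rank greater than $r$ and replacing $v_j$ by zero for $j>r$. Its $r$th point $x^r$ is independent of the vectors $v_j$ with $j\ge r$ and of the columns of $\Xi$ of rank at least $r$. The inner product of any of these vectors with the corresponding component of $x^r$ has second moment at most $R^2/n_w$. By Chebyshev's inequality, with probability tending to one, all these inner products, for all $r\le T$, are at most $\kappa N^{-3/2}/4$ in absolute value.

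On this event, every constraint of rank greater than $r$ is negative at $x^r$. The objective is locally independent of the groups after $r$. Indeed, $\phi$, $\zeta$, and $\psi$ are constant near zero, and $G_l$ vanishes when $t_{l-1}$ is near zero. By induction, the surrogate run coincides with the true run, and $t_K<3$ at the output.

These estimates are uniform in the random choices of the method. For large $n_w$, Lemma 3.6 and averaging give a flat instance on which the method fails with probability at least $1/2$. ∎

Some restriction on randomized methods is necessary. With high probability, each linear constraint is violated at one of two sufficiently distant random points $\pm x$.

The analysis in [4] measures feasibility and complementarity componentwise. With both of its tolerances equal to $\varepsilon$ and $m=0$, its test is
$$
\|\nabla f(x^k)+\nabla g(x^k)\mu^{k+1}\|\le\varepsilon,\qquad\|g(x^k)_+\|_\infty\le\varepsilon,\qquad\mu_j^{k+1}=0\ \text{ if }g_j(x^k)<-\varepsilon. \tag{14}
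$$
This test does not make Algorithm 2.1 faster in the worst case.

**Theorem 3.3.** *Suppose that Step 1 of Algorithm 2.1 is performed by a deterministic solver that uses values and derivatives of the Augmented Lagrangian. Suppose that $\varepsilon_k\le\varepsilon$ after $O(\log(1/\varepsilon))$ iterations. Then there is a problem satisfying claims 1 and 2 of Theorem 3.1 on which reaching (14) takes $\Omega\big((\varepsilon\log^2(1/\varepsilon))^{-5/2}\big)$ evaluations.*

*Proof.* Here constants may depend on the parameters of the algorithm. To a problem satisfying claims 1 and 2, append a variable $s$, the objective term $\sqrt{1+(s-1)^2}$, and the constraints $s\le0$ and $s\le3\varepsilon$. Both claims persist after enlarging the constants $L_r$. By (11), all the vectors $\mu^k$ and $\bar\mu^k$ have norm at most $C$. By (3), $\|V^k\|\le C/\rho_k$.

Let $k_*$ be the first iteration at which (14) holds. The conditions $\varepsilon_k\le\varepsilon$ and $\|V^k\|\le\varepsilon$ imply (14) [4, Lemma 3.1]. By Step 2, each value of the penalty parameter is therefore used $O(\log(1/\varepsilon))$ times up to $k_*$.

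At iteration $k_*$ we have $s\le\varepsilon$. So the multiplier of $s\le3\varepsilon$ is zero, and the multiplier of $s\le0$ is at least $1/2$. The absolute difference of these two multipliers starts at zero. It grows by at most $3\varepsilon\rho_k$ at iteration $k$, and safeguarding does not increase it. Thus
$$
\tfrac12\le3\varepsilon\sum_{k\le k_*}\rho_k\le C\varepsilon\log(1/\varepsilon)\,\rho_{k_*}.
$$
It follows that $\|V^{k_*}\|\le\varepsilon':=C\varepsilon\log(1/\varepsilon)$. By (3), deleting $s$ from $x^{k_*}$ gives an $\varepsilon'$-KKT point of the original problem. The whole procedure is a deterministic exterior method for that problem, so Theorem 3.1 applies with tolerance $\varepsilon'$. ∎

**Remark 1.** On the problems of Theorem 3.1, a single subproblem with $\bar\mu=0$ and $\rho=C/\varepsilon$ yields an $\varepsilon$-KKT point. So if a deterministic solver has a dimension-free bound $O(\rho^v\varepsilon^{-q})$ on these subproblems, of the form assumed in [4], then $v+q\ge5/2$, whatever derivatives it uses.

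**Remark 2.** Slack variables remove the obstruction. For the same problems, the Hessian of $f(x)+\frac\rho2\|g(x)+s\|^2$ has a Lipschitz constant independent of $\rho$. Start cubic regularization for the bounds $s\ge0$ [3] at $(0,-g(0))$. It finds a point with projected gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-3/2})$ evaluations. There, $\mu=\rho(g(x)+s)$ satisfies $\|\min\{s,\mu\}\|\le\varepsilon$, and (11) gives $\|\mu\|\le C$. With $\rho=1/\varepsilon$, the pair $(x,\mu_+)$ satisfies (2) with tolerance $O(\varepsilon)$.

## 4 Solving the Augmented Lagrangian subproblems

We return to problem (1) under Assumption A, with no constraint qualification. As in [4], the algorithm may then end near an infeasible stationary point of the infeasibility measure. We detect this by the relative test
$$
\|c(x)\|>\varepsilon/2\quad\text{and}\quad\|J(x)^Tc(x)\|<\|c(x)\|/L. \tag{15}
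$$
If $L\ge50$, no point of the problems in Section 3 satisfies (15).

Let $\Phi=L_\rho(\cdot,\bar\lambda,\bar\mu)$, and assume that
$$
\|(\bar\lambda,\bar\mu)\|\le L,\qquad1\le\rho\le4\gamma L^3/\varepsilon,\qquad\varepsilon\le1/(64\gamma L^3). \tag{16}
$$
In particular, $\rho\varepsilon^2\le1/16$. Define
$$
Y(x)=\big(\bar\lambda+\rho h(x),\,(\bar\mu+\rho g(x))_+\big),\qquad\chi(x)=L(1+\|Y(x)\|),\qquad\sigma=10\gamma L^4 .
$$
Then $\Phi=f+\|Y\|^2/(2\rho)$, $\nabla\Phi=\nabla f+J^TY$, and $\|Y-\rho c\|\le L$.

The next lemma shows that, where the gradient of $\Phi$ is moderate, its negative curvature does not grow with $\rho$.

**Lemma 4.1.** *The function $\chi$ is $\rho L^2$-Lipschitz, and for all $x$ and $s$,*
$$
-\tfrac12\chi(x)\|s\|^2\le\Phi(x+s)-\Phi(x)-\nabla\Phi(x)^Ts\le\tfrac12(\chi(x)+\rho L^2)\|s\|^2. \tag{17}
$$
*If $\Phi(x)\le\Phi(x^0)$, then $\chi(x)\le\sigma\rho$. If $\|\nabla\Phi(x)\|\le1$ and (15) fails at $x$, then*
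$$
\|c(x)\|\le\max\{\varepsilon/2,\,3L^3/\rho\}\quad\text{and}\quad\chi(x)\le\sigma/2. \tag{18}
$$

*Proof.* The penalty term is a convex function of $(h,g)$ whose gradient $Y$ is $\rho$-Lipschitz. Together with Assumption A, this gives the first claim and (17).

If $\Phi(x)\le\Phi(x^0)$, then $\|Y(x)\|^2\le(L+\rho L)^2+2\rho L\le6\rho^2L^2$. Hence $\chi(x)\le\sigma\rho$.

If $\|\nabla\Phi(x)\|\le1$, then $\rho\|J^Tc\|\le1+L+L^2\le3L^2$. When (15) fails, this gives the bound on $c$ in (18). By (16), $\rho\|c\|\le3\gamma L^3$. Therefore $\chi(x)\le5\gamma L^4$. ∎

The solver is an accelerated gradient method with a proximal term and restarts, in the spirit of [5]. We use an energy estimate, as in [11], to keep its iterates in the region where (18) holds. Its parameters are
$$
M=4\sigma\rho,\qquad\alpha=\sqrt{\sigma/M},\qquad D=\frac{\varepsilon^2}{9\sigma},\qquad j_*=\lceil2\sqrt\rho\log(64\rho)\rceil .
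$$

**Algorithm 4.1.** Let $z_0$ with $\Phi(z_0)\le\Phi(x^0)$ be given.

**Step 1.** Set $y_0=z_0$ and $\Psi(x)=\Phi(x)+\sigma\|x-z_0\|^2$.

**Step 2.** For $j=0,\dots,j_*-1$, compute
$$
z_{j+1}=y_j-\nabla\Psi(y_j)/M,\qquad y_{j+1}=z_{j+1}+\frac{1-\alpha}{1+\alpha}(z_{j+1}-z_j).
$$
As soon as $\Phi(z_{j+1})\le\Phi(z_0)-D$, replace $z_0$ by $z_{j+1}$ and restart from Step 1.

**Step 3.** Return $z_{j_*}$.

**Lemma 4.2.** *Suppose that no evaluation point satisfies (15). Then the point returned by Algorithm 4.1 satisfies $\|\nabla\Phi(z_{j_*})\|\le\varepsilon$ and $\Phi(z_{j_*})\le\Phi(z_0)$.*

*Proof.* By (17), we have the two implications
$$
\chi(x)\le\sigma\rho\ \Longrightarrow\ \Psi\big(x-\nabla\Psi(x)/M\big)\le\Psi(x)-\frac{\|\nabla\Psi(x)\|^2}{2M}, \tag{19}
$$
$$
\chi(x)\le\sigma\ \Longrightarrow\ \Psi(u)\ge\Psi(x)+\nabla\Psi(x)^T(u-x)+\frac\sigma2\|u-x\|^2\quad\text{for all }u. \tag{20}
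$$
Consider the final pass through Step 2, in which no restart occurs. We prove by induction on $j$ that
$$
\Psi(z_{j+1})+\frac M2\|z_{j+1}-z_j\|^2\le\Psi(z_0), \tag{21}
$$
and that $\chi\le\sigma$ at $y_j$, $y_{j+1}$, and $z_{j+1}$.

For $j=0$, (21) is (19) at $z_0$, which applies by Lemma 4.1. For $j\ge1$, apply (19) and (20) at $y_j$ with $u=z_j$. This gives
$$
\Psi(z_{j+1})+\frac M2\|z_{j+1}-z_j\|^2\le\Psi(z_j)+\frac M2\|y_j-z_j\|^2 .
$$
Since $\|y_j-z_j\|\le\|z_j-z_{j-1}\|$, (21) follows.

There is no restart, so (21) implies
$$
\|z_{j+1}-z_j\|\le\eta:=\sqrt{2D/M},\qquad\sigma\|z_{j+1}-z_0\|^2\le D .
$$
The same bounds hold for the earlier indices. Consequently,
$$
\|\nabla\Phi(y_j)\|\le2M\eta+2\sigma\eta+2\sqrt{\sigma D}\le4M\eta\le4\varepsilon\sqrt\rho\le1 .
$$
By (18), $\chi(y_j)\le\sigma/2$. The points $y_{j+1}$ and $z_{j+1}$ lie within $3\eta$ of $y_j$, and $3\rho L^2\eta\le M\eta\le1/4$. So $\chi\le\sigma$ at both points, and the induction is complete.

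The standard estimate for the accelerated gradient method (see [5, Proposition 1]) needs only (19) and (20) at the points $y_j$. Explicitly, let $\bar z_0=z_0$ and $\bar z_j=z_j+(1/\alpha-1)(z_j-z_{j-1})$. Add (19) to the inequalities (20) for the points $z_j$ and $u$, with weights $1-\alpha$ and $\alpha$. The result is $W_{j+1}\le(1-\alpha)W_j$ for
$$W_j=\Psi(z_j)-\Psi(u)+\tfrac\sigma2\|\bar z_j-u\|^2 .$$
Thus, for every $u$,
$$
\Psi(z_{j_*})-\Psi(u)\le\nu\Big[\Psi(z_0)-\Psi(u)+\frac\sigma2\|z_0-u\|^2\Big],\qquad\nu=(1-\alpha)^{j_*}\le\frac\sigma{16M}.
$$
Let $G=\nabla\Psi(z_{j_*})$ and take $u=z_{j_*}-G/M$. Using (19), $\Psi(z_0)-\Psi(z_{j_*})\le D$, and $\sigma\|z_{j_*}-z_0\|^2\le D$, we obtain
$$
(1-\nu)\frac{\|G\|^2}{2M}\le\nu\Big(2D+\frac{\sigma\|G\|^2}{M^2}\Big).
$$
Hence $\|G\|^2\le16M\nu D\le\sigma D$, and
$$\|\nabla\Phi(z_{j_*})\|\le\|G\|+2\sigma\|z_{j_*}-z_0\|\le3\sqrt{\sigma D}=\varepsilon .$$
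The inequality $\Phi(z_{j_*})\le\Phi(z_0)$ follows from (21). ∎

We can now match the lower bounds.

**Theorem 4.1.** *Let Assumption A hold. Run Algorithm 2.1 with $\varepsilon_k=\varepsilon$ and with safeguards that ensure $\|(\bar\lambda^k,\bar\mu^k)\|\le L$. Solve each subproblem with Algorithm 4.1, started at whichever of $x^0$ and $x^{k-1}$ has the smaller Augmented Lagrangian value. Then, for sufficiently small $\varepsilon$, after*
$$
O\big(\varepsilon^{-5/2}\log^2(1/\varepsilon)\big)
$$
*evaluations of functions and first derivatives, the method finds an $\varepsilon$-KKT point or a point that satisfies (15). The constant depends only on $L$, $\rho_1$, $\gamma$, and $\tau$.*

*Proof.* Stop as soon as $R_k\le\varepsilon$ or an evaluation point satisfies (15). In the first case, $x^k$ is an $\varepsilon$-KKT point by (3). In this proof, constants may depend on the four listed parameters.

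As long as (16) holds, Lemma 4.2 and (18) give
$$
R_k\le\|c(x^k)\|+L/\rho_k\le\max\{\varepsilon/2,\,3L^3/\rho_k\}+L/\rho_k .
$$
This is at most $\varepsilon$ if $\rho_k\ge4L^3/\varepsilon$. Therefore (16) holds throughout the run, and $\rho_k\|c(x^k)\|\le C$.

Before termination, $\varepsilon<R_k\le C$. By Step 2, each value of the penalty parameter is used $O(\log(1/\varepsilon))$ times. So there are $O(\log^2(1/\varepsilon))$ outer iterations, and $\sum_k1/\rho_k=O(\log(1/\varepsilon))$.

Let $\Delta_k$ be the decrease of $\Phi$ in subproblem $k$. For an interrupted subproblem, take its current center $z_0$ as $x^k$. In subproblem $k$ we have $\|Y(x^{k-1})\|\le L+\rho_k\|c(x^{k-1})\|\le C$. Hence
$$
\Delta_k\le f(x^{k-1})-f(x^k)+C/\rho_k ,
$$
and $\sum_k\Delta_k=O(\log(1/\varepsilon))$.

Subproblem $k$ makes at most $1+\Delta_k/D$ passes through Step 2 of Algorithm 4.1. Each pass costs $O(j_*)=O(\varepsilon^{-1/2}\log(1/\varepsilon))$ evaluations. Since $1/D=O(\varepsilon^{-2})$, summing over $k$ proves the bound. ∎

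## 5 Conclusions

With inequality constraints, the dimension-free evaluation complexity of Algencan, optimized over all deterministic subproblem solvers, is $\varepsilon^{-5/2}$ up to logarithms. Gradients suffice to attain this exponent for nonconvex constraints. Derivatives of all orders do not improve it, even for uniformly regular linear constraints. The obstruction is that the subproblem solver cannot see a constraint before reaching it. A second-order solver with slack variables sees all constraints at once and saves a factor of about $1/\varepsilon$ in evaluations on the same problems.

These results count evaluations rather than arithmetic operations, and the hard problems have many constraints: in Theorem 3.1, $n$ and $p$ are $\exp(O(\log^2(1/\varepsilon)))$. The lower bounds do not cover methods that differentiate inactive constraints, such as interior point methods or Augmented Lagrangian methods started with positive multipliers. It remains open whether randomization with bounded iterates, combined with a Lipschitz Hessian, can lower the exponent.
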